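\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\def\EE{\mathbb{E}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\II{\mathbb{I}}
\def\rmd{\mathrm{d}}
\def\yy{\mathbf{y}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\CN{\mathcal{N}_{\CC}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Widely Linear Gaussian Equivalence\\
for Complex Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear function applied entrywise to a product of complex Gaussian
matrices affects the limiting spectrum only through a widely linear term and
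independent noise. Kanazawa recently proved this for proper preactivations by a
Hermite expansion and a graphical moment method. We give a self-contained proof
of about three pages. Rows of the feature matrix are exchanged for rows of the
surrogate one at a time. The Gaussian Poincar\'e inequality reduces the cost of
an exchange to a question about two matrix entries, which is settled by
differentiating a Gaussian density on $\RR^4$. No Hermite expansion, truncation,
column normalization, graph counting or self-consistent equation is needed. The
proof applies unchanged to nondegenerate improper preactivations. Two short
additions give almost sure convergence and admit discontinuous activations.
\end{abstract}

\tableofcontents

\section{Introduction}

The random feature matrix $f(H)$, with $H=XW/\sqrt d$, models one layer of a
neural network with data $X$, random weights $W$ and entrywise activation $f$.
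Its entries are dependent and are nonlinear in the underlying variables, so the
classical results of random matrix theory do not apply to it directly. The
Gaussian equivalence principle (GEP) asserts that the bulk spectrum is unchanged
if one keeps the linear part of $f$ and replaces the rest by independent noise.

Over the complex numbers, the linear part of $f$ involves both the preactivation
and its conjugate. \citet[Theorem~1]{KanazawaA} proved that $f(H)$ and the widely
linear surrogate $Q=c_1H+c_2\overline H+Z$ have the same limiting expected
spectral distribution when $X$ or $W$ is proper. That proof normalizes the
columns of $W$, truncates the complex Hermite series of $f$, and classifies the
contraction graphs that contribute to each spectral moment. It links six matrix
models and takes more than twenty pages and three appendices.

Theorem~\ref{thm:main} below contains that result, and we prove it by comparing
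$f(H)$ with $Q$ directly. Given $W$, both matrices have independent rows, so it
suffices to compare quadratic forms in a single row. These forms concentrate, and
their means involve only two entries of the row at a time. The key observation
concerns these two entries. The first variation of a Gaussian density with
respect to its covariance is the density times a quadratic polynomial. For
centered $f$, such a polynomial cannot distinguish the product
$\overline{f(h)}f(h')$ at independent Gaussian points from the product of the
linear parts. This is a restatement of the definition of $c_1$ and $c_2$, and it
is the only cancellation that the comparison needs.

Propriety plays no role in this argument, so we do not assume it.
Corollary~\ref{cor:ext} further removes the regularity condition on $f$ and gives
convergence for individual realizations. These three points were left open in
\citet[Section~7]{KanazawaA}.

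Section~\ref{sc:related} discusses earlier proofs and the origin of our tools.
Sections~\ref{sc:notation} and~\ref{sc:surrogate} define the model and its
surrogate. The theorem and its complete proof are in Section~\ref{sc:main}, and
Section~\ref{sc:conclusions} contains closing remarks. The appendix proves the
corollary and is not needed for the theorem.

\section{Related Work}
\label{sc:related}

\subsection{Gaussian Equivalence}

For real random features, \citet{Pennington} found the limiting spectrum by the
moment method, and \citet{Benigni} extended their result to sub-Gaussian
matrices. \citet{Peche} recognized the limit as that of a linear-plus-noise
model, and \citet{Piccolo} gave a resolvent proof based on cumulant expansions.
To our knowledge, \citet{KanazawaA} contains the only previous proof of the
widely linear theorem. Equations for the limit of the surrogate are derived, under
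a self-averaging assumption, in \citet{KanazawaB}. We use no result from these two
papers.

The approach closest to ours is that of \citet{Louart}, developed further by
\citet{FanWang} and \citet{Chouard}. They condition on one factor and use
concentration of measure to reach a Marchenko--Pastur equation involving the
conditional covariance of a row. This covariance must then be linearized, which
is usually done by a Taylor or Hermite expansion of the activation; see also
\citet{HuLu}, and \citet{ElKaroui} for the analogous step for kernel matrices.
These results concern Lipschitz functions of one real preactivation, whereas here
$f$ depends on two real preactivations and may grow polynomially. We borrow the
conditioning and the reduction to covariances from this line of work. We need
neither the Marchenko--Pastur equation nor an expansion of the activation.

\subsection{Row Replacement and Gaussian Methods}

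For sample covariance matrices of independent vectors, concentration of
quadratic forms is known to imply universality of the spectrum \citep{BaiZhou}.
The computation in Section~\ref{sc:proof} is the Lindeberg replacement argument
in the proof of \citet[Theorem~2.2]{Yaskov}, who follows Girko and Gupta; see
also \citet{ElKarouiKosters}. We apply it on the negative real axis, where it is
shortest. Variance bounds from the Poincar\'e inequality are standard in random
matrix theory \citep[e.g.,][]{Lytova}.

Differentiation of Gaussian integrals with respect to the covariance, used in
Lemma~\ref{lem:two}, goes back to \citet{Plackett} and \citet{Price}.
Lemma~\ref{lem:limit} combines polynomial dependence on the dimensions with an a
priori norm bound, an idea used in a much deeper way by \citet{Chen}. The
bounded-difference argument in the appendix is also known
\citep{Guntuboyina,Guionnet}. Our contribution is to combine these tools so that
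the linearization reduces to Lemma~\ref{lem:two} and no intermediate model is
required.

\section{Notation and Definitions}
\label{sc:notation}

We write $\CN(0,v,\tau)$, where $|\tau|\le v$, for the law of a centered complex
Gaussian variable $\zeta$ with $\EE|\zeta|^2=v$ and $\EE\zeta^2=\tau$. It is
\emph{proper} if $\tau=0$. We identify $\CC$ with $\RR^2$, and a polynomial on
$\CC$ or $\CC^2$ means a polynomial in the real coordinates. The Euclidean,
operator and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$ and
$\|\cdot\|_{\rm F}$. For $A\in\CC^{n\times p}$, let $\nu_A$ be the empirical
spectral distribution of $A^*A/n$. Its Stieltjes transform on the negative axis is
\[
 m_A(-t)\equiv\int\frac{\rmd\nu_A(\lambda)}{\lambda+t}
 =\frac1p\Tr\Big(\frac1nA^*A+t\II_p\Big)^{-1},\qquad t>0 .
\]

Let $X\in\CC^{n\times d}$ and $W\in\CC^{d\times p}$ be independent, with i.i.d.\
entries of laws $\CN(0,v_x,\tau_x)$ and $\CN(0,v_w,\tau_w)$, where $v_x,v_w>0$.
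Put
\[
 H\equiv XW/\sqrt d,\qquad v_h\equiv v_xv_w,\qquad \tau_h\equiv\tau_x\tau_w .
\]
The activation $f:\CC\to\CC$ acts entrywise and satisfies, for some $C_f>0$ and
$q\ge0$,
\begin{equation}\label{eq:increment}
 |f(w)-f(w')|\le C_f\,(1+|w|^q+|w'|^q)\,|w-w'|,\qquad w,w'\in\CC .
\end{equation}
We regard $n$ and $p$ as functions of $d$ and take the limit
\begin{equation}\label{eq:regime}
 d\to\infty,\qquad n/d\to\phi\in(0,\infty),\qquad p/d\to\psi\in(0,\infty).
\end{equation}
Constants $C$ may change from line to line and do not depend on $d$.

Besides the method of moments and the uniqueness of Stieltjes transforms, the
proof uses four textbook inequalities.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If $\xi_1,\dots,\xi_d$ are i.i.d.\ and centered and $r\ge2$, then
$\EE|\xi_1+\dots+\xi_d|^r\le C_r\,d^{r/2}\,\EE|\xi_1|^r$
\citep[Marcinkiewicz--Zygmund;][Section~10.3]{Chow}.
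\item An $a\times b$ matrix $A$ with i.i.d.\ real standard Gaussian entries
satisfies $\PP(\|A\|_{\rm op}>\sqrt a+\sqrt b+s)\le2e^{-s^2/2}$ for $s\ge0$
\citep[Corollary~5.35]{Vershynin}.
\item If $\xi$ is a real standard Gaussian vector and $\Psi$ is real-valued and
locally Lipschitz with $\EE\Psi(\xi)^2<\infty$, then
$\Var\Psi(\xi)\le\EE\|\nabla\Psi(\xi)\|_2^2$
\citep[Poincar\'e;][Section~4.1]{Bakry}.
\item For $A,A'\in\CC^{n\times p}$, the distribution functions of $\nu_A$ and
$\nu_{A'}$ differ by at most $\rank(A-A')/p$ \citep[Theorem~A.44]{BaiSilverstein}.
Integrating by parts gives $|m_A(-t)-m_{A'}(-t)|\le\rank(A-A')/(pt)$.
\end{enumerate}

\section{Complex Gaussian Surrogate}
\label{sc:surrogate}

Assume $|\tau_h|<v_h$, and let $h,h'$ be independent $\CN(0,v_h,\tau_h)$
variables. Projecting $f(h)$ orthogonally in $L^2$ onto the span of $1$, $h$ and
$\overline h$ gives
\[
 f(h)=\mu+\ell(h)+z,\qquad \ell(w)\equiv c_1w+c_2\overline w,\qquad \mu=\EE f(h).
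\]
Set $v_z\equiv\EE|z|^2$ and $\tau_z\equiv\EE z^2$. When $\mu=0$, orthogonality
says that
\begin{gather}
 \EE[f(h)P(h)]=\EE[\ell(h)P(h)]\quad\text{for all polynomials $P$ of degree at
 most $1$},\label{eq:orth}\\
 \EE|f(h)|^2=\EE|\ell(h)|^2+v_z .\label{eq:pyth}
\end{gather}
The surrogate of \citet{KanazawaA} is
\begin{equation}\label{eq:Q}
 Q\equiv\ell(H)+Z=c_1H+c_2\overline H+Z,
\end{equation}
where $Z$ has i.i.d.\ $\CN(0,v_z,\tau_z)$ entries and is independent of $H$. We
take $Z$ independent of $(X,W)$, which does not alter the law of $Q$.

We record two bounds. By (F1), each moment of $H_{11}$ is bounded uniformly in
$d$, and so is each moment of $f(H_{11})$ and of $Q_{11}$. Next, there is a
constant $\Gamma=\Gamma(\phi,\psi)$ such that
\begin{equation}\label{eq:norm}
 \limsup_{d\to\infty}\EE\big(\|A\|_{\rm op}/\sqrt d\,\big)^r\le\Gamma^r
 \qquad\text{for all $r\ge1$ and $A\in\{X,W,Z,Q\}$}.
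\end{equation}
For $X$, $W$ and $Z$, apply (F2) to the real and imaginary parts. For $Q$, use
the independence of $X$ and $W$ and the bound
$\|Q\|_{\rm op}\le(|c_1|+|c_2|)\|X\|_{\rm op}\|W\|_{\rm op}/\sqrt d+\|Z\|_{\rm op}$.

\section{Spectral Complex GEP}
\label{sc:main}

\begin{theorem}[Spectral complex Gaussian equivalence]\label{thm:main}
In the setting of Section~\ref{sc:notation}, suppose that
$|\tau_x\tau_w|<v_xv_w$, and define $Q$ by \eqref{eq:Q}. Then the expected
empirical spectral distributions $\EE\nu_{f(H)}$ and $\EE\nu_Q$ converge weakly
to the same compactly supported probability measure $\nu$ on $\RR_{\ge0}$.
\end{theorem}

Theorem~1 of \citet{KanazawaA} is the case $\tau_x\tau_w=0$.

\subsection{Outline of the Proof}

The proof has three steps.
\begin{enumerate}
\item The spectral moments of $Q$ are Laurent polynomials in the dimensions and
stay bounded, so they converge. This produces $\nu$ (Lemma~\ref{lem:limit}).
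\item A bounded quadratic form takes nearly the same value on a row of $f(H)$ and
on the corresponding row of $Q$ (Proposition~\ref{prop:forms}). The means are
compared by Lemma~\ref{lem:two}, and the fluctuations are bounded by (F3).
\item Exchanging a row changes the Stieltjes transform only through two such
forms. Summing over the rows proves the theorem (Section~\ref{sc:proof}).
\end{enumerate}

\subsection{Auxiliary Results I}

\begin{lemma}[Limit of the surrogate]\label{lem:limit}
$\EE\nu_Q$ converges weakly to a compactly supported probability measure $\nu$ on
$\RR_{\ge0}$.
\end{lemma}

\begin{proof}
Fix $k\ge1$ and expand $T\equiv d^{-k-1}\EE\Tr(Q^*Q)^k$ in the entries of $X,W,Z$
and their conjugates. Each entry of $X$ comes with a factor $d^{-1/2}$, and terms
with an odd number of such entries have mean zero. For a given sequence of
factors, the mean depends only on which indices coincide. The number of index
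choices with a given pattern of coincidences is a product of falling factorials
of $n$, $d$ and $p$. Thus $T$ is a polynomial in $n,p,d$ and $1/d$, and we can
write it as a finite sum
\[
 T=\sum_{j\in\mathbb Z}d^{\,j}P_j(n/d,\,p/d)
\]
with polynomials $P_j$ that do not depend on the dimensions.

On the other hand, $0\le T\le(p/d)\,\EE(\|Q\|_{\rm op}/\sqrt d)^{2k}$. By
\eqref{eq:norm}, $T$ stays bounded along $(n,p)=(ad,bd)$ for any positive integers
$a,b$. So each $P_j$ with $j>0$ vanishes at all such $(a,b)$, and hence
identically. It follows that $T\to P_0(\phi,\psi)$ under \eqref{eq:regime}.

The $k$-th moment of $\EE\nu_Q$ equals $(d/p)(d/n)^kT$. It therefore converges,
and by \eqref{eq:norm} its limit is at most $(\Gamma^2/\phi)^k$. By the method of
moments, $\EE\nu_Q$ converges weakly to a probability measure on
$[0,\Gamma^2/\phi]$.
\end{proof}

\subsection{Auxiliary Results II}

\begin{lemma}[Functions of two entries]\label{lem:two}
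Let $F:\CC^2\to\CC$ be a Borel function of polynomial growth, and put
$\epsilon_d\equiv\EE\,\big|\EE[F(H_{11},H_{12})\mid W]\big|^2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\EE F(h,h')=0$, then $\epsilon_d\le C/d$.
\item If $\EE[F(h,h')P(h,h')]=0$ for all polynomials $P$ of degree at most $2$,
then $\epsilon_d\le C/d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $W$, the pair $(H_{11},H_{12})$ is a centered Gaussian vector in $\RR^4$.
Its covariance $K_W$ is the average over $1\le j\le d$ of the conditional
covariances of $X_{1j}(W_{j1},W_{j2})$. These $4\times4$ matrices are i.i.d., and
their entries are quadratic polynomials in $(W_{j1},W_{j2})$. With
$K_0\equiv\EE K_W$, (F1) gives
\begin{equation}\label{eq:K}
 \EE\|K_W-K_0\|_{\rm F}^r\le C_r\,d^{-r/2},\qquad r\ge2 .
\end{equation}
The matrix $K_0$ is the unconditional covariance of $(H_{11},H_{12})$. Since
$\EE|H_{1\alpha}|^2=v_h$, $\EE H_{1\alpha}^2=\tau_h$ and
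$\EE[H_{11}H_{12}]=\EE[H_{11}\overline{H_{12}}]=0$, it is also the covariance of
$(h,h')$. Its eigenvalues are $(v_h\pm|\tau_h|)/2>0$.

For positive semidefinite $K$, let $\Phi(K)$ be the mean of $F$ under the
centered Gaussian law with covariance $K$. Then $\epsilon_d=\EE|\Phi(K_W)|^2$,
and $|\Phi(K)|\le C(1+\|K\|_{\rm F}^N)$ for some $N\ge2$. For $K$ near $K_0$,
this law has a density $\rho_K(x)$, each of whose $K$-derivatives is bounded by
$Ce^{-c\|x\|_2^2}$ with $c>0$. Hence $\Phi(K)=\int F\rho_K$ is smooth near $K_0$.
The derivative of $\rho_K(x)$ in a symmetric direction $\Delta$ is
\[
 \tfrac12\big(x^\top K^{-1}\Delta K^{-1}x-\Tr K^{-1}\Delta\big)\,\rho_K(x),
\]
a quadratic polynomial times $\rho_K(x)$. So $\Phi(K_0)=0$ in case (i), while
$\Phi(K_0)=0$ and $\nabla\Phi(K_0)=0$ in case (ii). Put $s=1$ in case (i) and
$s=2$ in case (ii). Taylor's theorem near $K_0$ and the growth bound elsewhere give
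\[
 |\Phi(K)|\le C\big(\|K-K_0\|_{\rm F}^s+\|K-K_0\|_{\rm F}^N\big)
\]
for all positive semidefinite $K$. Now \eqref{eq:K} yields
$\epsilon_d\le Cd^{-s}$.
\end{proof}

Let $\yy_i,\uu_i\in\CC^{1\times p}$ be the $i$-th rows of $f(H)$ and $Q$. Let
$\mathcal F_i$ be the $\sigma$-field generated by $W$ and by all rows of $X$ and
$Z$ except the $i$-th, and write $\EE_i\equiv\EE[\,\cdot\mid\mathcal F_i]$.

\begin{proposition}[Quadratic forms in one row]\label{prop:forms}
Suppose that $\mu=0$. For every $i$ and every $\mathcal F_i$-measurable Hermitian
matrix $B$ with $\|B\|_{\rm op}\le1$,
\[
 \EE\,\big|\yy_iB\yy_i^*-\uu_iB\uu_i^*\big|\le Cd^{2/3},
\]
where $C$ does not depend on $i$ or $B$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Conditional means.}
We have $\EE_i[\yy_iB\yy_i^*-\uu_iB\uu_i^*]=\Tr(BD)$, where
\[
 D_{\alpha\beta}=\EE\Big[\overline{f(H_{1\alpha})}f(H_{1\beta})
 -\overline{\ell(H_{1\alpha})}\ell(H_{1\beta})\;\Big|\;W\Big]
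 -v_z\delta_{\alpha\beta}.
\]
By \eqref{eq:pyth}, Lemma~\ref{lem:two}(i) applies to
$F(w,w')=|f(w)|^2-|\ell(w)|^2-v_z$, so $\EE|D_{11}|^2\le C/d$.

For $D_{12}$, take $F(w,w')=\overline{f(w)}f(w')-\overline{\ell(w)}\ell(w')$. If
$P_1(w)P_2(w')$ is a monomial of degree at most $2$ in the real coordinates, then
\[
 \EE[F(h,h')P_1(h)P_2(h')]
 =\overline{\EE[fP_1]}\;\EE[fP_2]-\overline{\EE[\ell P_1]}\;\EE[\ell P_2],
\]
with all functions on the right evaluated at $h$. If $P_1$ or $P_2$ is constant,
both products vanish, because $\EE f(h)=\EE\ell(h)=0$. Otherwise $P_1$ and $P_2$
both have degree $1$, and the products cancel by \eqref{eq:orth}. Thus
Lemma~\ref{lem:two}(ii) gives $\EE|D_{12}|^2\le C/d^2$.

The columns of $W$ are exchangeable, so
$\EE\|D\|_{\rm F}^2\le C(p/d+p^2/d^2)\le C$. Since $\|B\|_{\rm F}\le\sqrt p$,
\begin{equation}\label{eq:means}
 \EE|\Tr(BD)|\le C\sqrt p .
\end{equation}

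\textbf{Step 2: Fluctuations.}
Let $\vv$ be $\yy_i$ or $\uu_i$, and condition on $\mathcal F_i$. Write each entry
in the $i$-th rows of $X$ and $Z$ as a real-linear function of two coordinates of
a standard Gaussian vector $\xi\in\RR^{2d+2p}$. The map from $\xi$ to the $i$-th
row of $H$ is real-linear, with norm at most $C\|W\|_{\rm op}/\sqrt d$. By
\eqref{eq:increment} and \eqref{eq:Q}, the map $\xi\mapsto\vv$ is therefore
locally Lipschitz, and almost everywhere its differential has norm at most
$CL_1L_2$, where
\[
 L_1\equiv1+\|W\|_{\rm op}/\sqrt d,\qquad L_2\equiv1+\max_\alpha|H_{i\alpha}|^q .
\]
Hence the real-valued function $\vv B\vv^*$ of $\xi$ has gradient of norm at most
$CL_1L_2\|\vv\|_2$.

We have $\EE L_1^6\le C$ by \eqref{eq:norm}. The entries of $H$ and $\vv$ have
bounded moments, so $\EE L_2^6\le Cp$ (bound the maximum by the sum) and
$\EE\|\vv\|_2^6\le Cp^3$. By (F3) and H\"older's inequality,
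\begin{equation}\label{eq:fluct}
 \EE\,\big|\vv B\vv^*-\EE_i[\vv B\vv^*]\big|^2
 \le C\,\EE\big[L_1^2L_2^2\|\vv\|_2^2\big]\le C\,(p\cdot p^3)^{1/3}=Cp^{4/3}.
\end{equation}
The proposition follows from \eqref{eq:means}, \eqref{eq:fluct} and the triangle
inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sc:proof}

\begin{proof}
Replacing $f$ by $f-\mu$ preserves \eqref{eq:increment}, leaves $Q$ unchanged, and
changes $f(H)$ by a matrix of rank at most one. By (F4), we may assume $\mu=0$.

Fix $t>0$. Let $A_i$ be the matrix with rows
$\yy_1,\dots,\yy_i,\uu_{i+1},\dots,\uu_n$, so that $A_0=Q$ and $A_n=f(H)$. For
$1\le i\le n$, the matrix
\[
 G\equiv\Big(\frac1n\sum_{j<i}\yy_j^*\yy_j+\frac1n\sum_{j>i}\uu_j^*\uu_j
 +t\II_p\Big)^{-1}
\]
is $\mathcal F_i$-measurable and positive definite, with $\|G\|_{\rm op}\le1/t$.
Set
\[
 a=\yy_iG^2\yy_i^*,\qquad b=\yy_iG\yy_i^*,\qquad
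 a'=\uu_iG^2\uu_i^*,\qquad b'=\uu_iG\uu_i^* .
\]
These numbers are nonnegative, and $a'\le b'/t$. The Sherman--Morrison formula
gives $p\,m_{A_i}(-t)=\Tr G-a/(n+b)$ and $p\,m_{A_{i-1}}(-t)=\Tr G-a'/(n+b')$.
Hence
\[
 p\,\big|m_{A_i}(-t)-m_{A_{i-1}}(-t)\big|
 =\left|\frac{a-a'}{n+b}+\frac{a'\,(b'-b)}{(n+b)(n+b')}\right|
 \le\frac{|a-a'|}{n}+\frac{|b-b'|}{nt}.
\]
Apply Proposition~\ref{prop:forms} with $B=t^2G^2$ and with $B=tG$, and sum over
$i$. This gives
\begin{equation}\label{eq:rate}
 \EE\,\big|m_{f(H)}(-t)-m_Q(-t)\big|\le C\,t^{-2}d^{-1/3}.
\end{equation}

By Lemma~\ref{lem:limit} and \eqref{eq:rate},
$\EE\,m_{f(H)}(-t)\to\int(\lambda+t)^{-1}\rmd\nu(\lambda)$ for every $t>0$. The
function $(\lambda+t)^{-1}$ is continuous on $\RR_{\ge0}$ and vanishes at
infinity. So every vague subsequential limit of $\EE\nu_{f(H)}$ has the same
Stieltjes transform as $\nu$ on the negative axis, hence on
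$\CC\setminus\RR_{\ge0}$ by analyticity, and therefore equals $\nu$. Since $\nu$
is a probability measure, $\EE\nu_{f(H)}\to\nu$ weakly.
\end{proof}

The same argument gives the following extension, proved in
Appendix~\ref{app:ext}.

\begin{corollary}\label{cor:ext}
Theorem~\ref{thm:main} remains true if \eqref{eq:increment} is replaced by the
assumption that $f$ is Borel measurable and of polynomial growth. Moreover,
$\nu_{f(H)}$ and $\nu_Q$ converge weakly to $\nu$ almost surely.
\end{corollary}

\section{Conclusions}
\label{sc:conclusions}

We have derived the spectral complex GEP from the two identities \eqref{eq:orth}
and \eqref{eq:pyth} that define the surrogate. The first matches the off-diagonal
entries of the conditional second-moment matrix of a row, and the second matches
its diagonal. The value of $\tau_z$ is never used, which explains why it is
absent from the spectral equations of \citet{KanazawaB}. The results cover the
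case in which both factors are improper, as well as discontinuous activations
such as Split-Sign and zReLU. Both were tested numerically in \citet{KanazawaA}.

We have not tried to optimize the exponent in \eqref{eq:rate}. The broader
conjecture of \citet{KanazawaA}, which includes training and test errors, is not
addressed here.

\appendix
\section{Proof of Corollary~\ref{cor:ext}}
\label{app:ext}

\paragraph{Measurable activations.}
Apart from polynomial growth, \eqref{eq:increment} was used only to prove
\eqref{eq:fluct} for $\vv=\yy_i$. For the left side of \eqref{eq:rate} to tend to
zero, it is enough to have
\begin{equation}\label{eq:weak}
 \EE\,\big|\yy_iB\yy_i^*-\EE_i[\yy_iB\yy_i^*]\big|=o(p)
 \quad\text{uniformly in $i$ and $B$}.
\end{equation}
Given $\delta\in(0,1)$, choose a Lipschitz function $g$ with
$\EE|f(h)-g(h)|^2<\delta^2$. Lemma~\ref{lem:two}(i), applied to
$F(w,w')=|f(w)-g(w)|^2-\EE|f(h)-g(h)|^2$, shows that
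$\EE|f(H_{11})-g(H_{11})|^2<\delta^2$ for large $d$. If $\vv$ is the $i$-th row of
$g(H)$, the Cauchy--Schwarz inequality then gives
\[
 \EE\,|\yy_iB\yy_i^*-\vv B\vv^*|
 \le\EE\big[\|\yy_i-\vv\|_2\,(2\|\yy_i\|_2+\|\yy_i-\vv\|_2)\big]\le C\delta p,
\]
with $C$ independent of $\delta$ and $g$. The bound \eqref{eq:fluct} holds for
$\vv$ with a constant depending on $g$. So the left side of \eqref{eq:weak} is at
most $2C\delta p+C_g\,p^{2/3}$ for large $d$. Since $\delta$ is arbitrary,
\eqref{eq:weak} follows.

\paragraph{Almost sure convergence.}
Let $A$ be $f(H)$ or $Q$. It is a function of $n+p$ independent vectors, namely
the rows of $(X,Z)$ and the columns of $W$. Changing one of them changes only one
row or one column of $A$. By (F4), this changes $m_A(-t)$ by at most $1/(pt)$. The
bounded-difference inequality \citep{McDiarmid} therefore gives
\[
 \PP\big(|m_A(-t)-\EE\,m_A(-t)|>\delta\big)
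 \le2\exp\Big(-\frac{2\delta^2p^2t^2}{n+p}\Big),\qquad\delta>0 .
\]
The right side is summable in $d$. By the Borel--Cantelli lemma, almost surely
$m_A(-t)\to\int(\lambda+t)^{-1}\rmd\nu(\lambda)$ for all rational $t>0$. These
values determine a Stieltjes transform, so the last paragraph of
Section~\ref{sc:proof} shows that $\nu_A\to\nu$ weakly. \qed

\end{document}
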